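# No easy targets for the stretch move: lower bounds that hold for every density

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the affine-invariant ensemble sampler is slow in high dimensions whatever the target. For the continuous-time sampler, any probability density on $\mathbb R^n$ and any number of walkers, the stretch move with parameter $1<a\le2$ has relaxation time at least $c(a-1)n^{3/2}$ updates per walker. The constant $c$ is universal, and no smoothness, convexity or moment condition is needed. In the many-walker regime, where partners are fresh draws from the target, the Gaussian attains this order for $1+n^{-1/2}\le a\le 2$.

More generally, every reversible move that keeps a walker in the affine hull of itself and $m<n$ uniformly chosen partners has relaxation time at least $(n+1)/(4m)$. For positive semidefinite moves and $n\ge5$, the smallest possible many-walker relaxation time is exactly $n(n+1)/\{m(2n+1-m)\}$, and the multivariate Cauchy distribution attains it. Finally, for $a=2$ the supremum of the equilibrium acceptance rate over all targets tends to $\sqrt2-1$ as $n\to\infty$.

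*Key words:* Affine Invariant Ensemble Sampler, Stretch Move, Relaxation Time, Rearrangement Inequality

## 1 Introduction

The affine-invariant ensemble sampler (AIES) of Goodman & Weare (2010) is a widely used Markov chain Monte Carlo method, largely through the package `emcee` (Foreman-Mackey et al. 2013). Its stretch move needs no gradients and is unaffected by linear correlations in the target.

Huijser, Goodman & Brewer (2015) found that the stretch move converges very slowly on Gaussian and Rosenbrock targets in high dimensions. From these two examples they advised caution in general, and they expected more complicated models to fare worse. Carpenter (2017) argued informally that ensemble methods must fail when the target concentrates on a thin shell. Chen (2025) computed the limiting acceptance rate and squared jump distance for Gaussian targets when $a-1$ is of order $n^{-1/2}$, and observed autocorrelation times linear in $n$. Albert, Scheidegger & Kavetski (2026) studied the effect of the number of walkers for Gaussian targets. They also found that the stretch move can have an advantage on a curved two-dimensional target.

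These studies concern particular targets, and leave open whether some other high dimensional target suits the stretch move. A general density need not have a thin shell or a covariance matrix, and we shall see that it need not have a small acceptance rate.

We prove that no such target exists. Lower bounds for samplers often exhibit one hard target, as in Lee, Shen & Tian (2021), whereas ours hold for all targets at once. They are closer in spirit to the general limitations found by Caracciolo, Pelissetto & Sokal (1994) and Pozza & Zanella (2024) for other Metropolis schemes. We know of no earlier bound for the AIES that grows with the dimension and holds for every density.

Section 2 describes the algorithm, and Section 3 states the lower bounds. Section 4 concerns the acceptance rate as a diagnostic. Section 5 gives three examples showing in what sense the bounds are sharp. Section 6 contains the main proofs.

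## 2 The AIES algorithm

Let $\pi$ be a probability density on $\mathbb R^n$. The sampler evolves $L$ walkers $\mathbf X=(X^{(1)},\dots,X^{(L)})$, with equilibrium law $\Pi=\pi^{\otimes L}$. We use the continuous-time variant of Huijser et al. (2015). Each walker is updated at rate 1, with partners chosen uniformly from the other walkers. Throughout, $c$ and $C$ denote positive universal constants whose values may change from line to line.

Given a walker $X$ and a partner $Y$, the *stretch move* proposes $\widetilde X=ZX+(1-Z)Y$, where $Z$ has density

$$g(z)=\frac{\sqrt a}{2(a-1)\sqrt z},\qquad 1/a\le z\le a .$$

The default is $a=2$. The proposal is accepted with probability

$$p=\min\{1,\;Z^{n-1}\pi(\widetilde X)/\pi(X)\}.$$

Unless stated otherwise, walkers and partners inside expectations are independent draws from $\pi$. Since $g(1/z)=zg(z)$, the substitution $(x,z)\mapsto(\tilde x,1/z)$ gives detailed balance in the form

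$$\mathbb E[p\,F(X,\widetilde X,Y);Z<1]=\mathbb E[p\,F(\widetilde X,X,Y);Z>1]\qquad(F\ge0).\tag{1}$$

More generally, an *$m$-partner move* chooses $m$ distinct partners $y=(y_1,\dots,y_m)$ and applies a $\pi$-reversible kernel $P_y$. We require $P_y(x,\cdot)$ to be concentrated on the affine hull of $x,y_1,\dots,y_m$. The kernel may use any information about $\pi$.

The stretch move has $m=1$ for every tuning, and the walk move with $m$ partners is another example. Differential evolution without jitter (ter Braak 2006), the side move (Chen 2025) and the differential slice move (Karamanis & Beutler 2021) have $m=2$.

A move is *positive* if each $P_y$ is positive semidefinite on $L^2(\pi)$. One example is the *Gibbs move*, which redraws $X$ from its conditional law given the affine hull. For $m=1$ this is the snooker algorithm of Gilks, Roberts & George (1994).

Let $X'$ be the position of $X$ after one move, and define

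$$\mathcal E(f)=\tfrac12\mathbb E|f(X')-f(X)|^2,\qquad \tau=\sup_{f}\frac{\operatorname{Var}f}{\mathcal E(f)},$$

where $f$ ranges over non-constant functions in $L^2(\pi)$. Allowing vector-valued $f$, with variances summed over coordinates, does not change $\tau$. This is the relaxation time of a walker whose partners are fresh draws from $\pi$, so we call it the *many-walker relaxation time*.

It also bounds every finite ensemble from below. The ensemble is reversible, with Dirichlet form $\mathcal D(\Phi)=\frac L2\mathbb E(\Delta\Phi)^2$, where $\Delta$ denotes the change in one move. In equilibrium, the spectral theorem and Jensen's inequality give

$$\operatorname{Corr}\big(\Phi(\mathbf X(0)),\Phi(\mathbf X(t))\big)\ge\exp\{-t\,\mathcal D(\Phi)/\operatorname{Var}\Phi\}.\tag{2}$$

For the empirical mean $\Phi=L^{-1}\sum_jf(X^{(j)})$ we have $\mathcal D(\Phi)/\operatorname{Var}\Phi=\mathcal E(f)/\operatorname{Var}f$. Its two-sided integrated autocorrelation time is therefore at least $2\operatorname{Var}f/\mathcal E(f)$. The relaxation time of the ensemble, $\sup_\Phi\operatorname{Var}\Phi/\mathcal D(\Phi)$, is at least $\tau$ for every $L$.

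## 3 The AIES for sampling an arbitrary high dimensional target

The first bound holds for every tuning.

**Theorem 1.** *Let $1\le m<n$, and put*

$$\tau_{n,m}=\frac{n(n+1)}{m(2n+1-m)}.$$

*For every density on $\mathbb R^n$, every $m$-partner move has $\tau\ge\frac12\tau_{n,m}\ge\frac{n+1}{4m}$. Every positive $m$-partner move has $\tau\ge\tau_{n,m}$.*

In words, with a bounded number of partners, some empirical mean takes order $n$ updates per walker to decorrelate. This remains true if the move uses gradients, or samples exactly along the chosen line.

For the stretch move with a fixed parameter, a further factor $\sqrt n$ is always lost.

**Theorem 2.** *Let $\pi$ be any density on $\mathbb R^n$. Consider the stretch move with $1<a\le2$, and put*

$$\varepsilon=\frac1{(a-1)n^{3/2}} .$$

*(a) There is a function $f$ with $|f|\le1$, $\operatorname{Var}f\ge cn^{-3/2}$ and $\mathcal E(f)\le C\varepsilon\operatorname{Var}f$. In particular,*

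$$\tau\ge c\,(a-1)\,n^{3/2}.$$

*(b) For every $L\ge2$ there is a symmetric function $\Phi$ of the walkers with $|\Phi|\le1$, $\mathbb E\Phi=0$, $\operatorname{Var}\Phi\ge c$ and $\mathcal D(\Phi)\le C\varepsilon$. If the ensemble starts from the law $(1+\Phi)\Pi$, then for all $t\ge0$,*

$$\|\operatorname{Law}(\mathbf X(t))-\Pi\|_{\rm TV}\ge c\,e^{-C\varepsilon t}.$$

A large relaxation time could in principle come from a remote region that the sampler almost never visits. Part (b) shows that there is also a slow statistic that is bounded and fluctuates by a constant amount in equilibrium. At the default tuning, reaching a small fixed accuracy takes time of order at least $n^{3/2}$ from an initial law whose density is at most twice that of $\Pi$.

## 4 Convergence diagnostics based on accepted moves

Huijser et al. (2015) suggest inspecting the accepted values of $Z$, and recall the usual advice that the acceptance rate should lie between $0.2$ and $0.5$. The next result limits what can be seen in equilibrium.

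**Theorem 3.** *For every density on $\mathbb R^n$, the stretch move with $1<a\le2$ satisfies*

$$\mathbb E[p;\ \pi(Y)\le\pi(X)]\le\frac C{(a-1)\sqrt n},\qquad \mathbb E\,p\le\frac1{1+\sqrt a}+\frac C{(a-1)\sqrt n}.$$

Thus, for fixed $a$ and large $n$, an ensemble in equilibrium rarely accepts a move whose partner has lower density than the walker. This necessary condition involves only quantities that the sampler already computes.

## 5 Three examples

The first example shows that the constant for positive moves in Theorem 1 is exact. Its proof is in Section 6.2.

**Proposition 4 (Cauchy target).** *Let $n\ge5$ and $1\le m<n$. For $\pi(x)\propto(1+|x|^2)^{-(n+1)/2}$, the Gibbs move with $m$ partners has $\tau=\tau_{n,m}$.*

The second shows that Theorem 2(a) has the right order.

**Proposition 5 (Gaussian target).** *If $\pi$ is Gaussian and $1+n^{-1/2}\le a\le2$, the stretch move has $\tau\le C(a-1)n^{3/2}$.*

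*Proof.* By affine invariance, take $\pi$ standard. Put $a_0=1+n^{-1/2}$. The density $g$ for parameter $a$ is at least $(a_0-1)/(a-1)$ times the density for $a_0$. It therefore suffices to prove $\tau\le Cn$ when $a=a_0$.

We use a standard consequence of Gaussian isoperimetry and Cheeger's inequality (see Andrieu et al. 2024). Suppose a kernel $P$ is reversible for the standard Gaussian, and for some $d\le1$ satisfies $\|P(x,\cdot)-P(\bar x,\cdot)\|_{\rm TV}\le1-\kappa$ whenever $|x-\bar x|\le d$. Then its relaxation time is at most $C/(\kappa d)^2$. We apply this to $P=\mathbb EP_Y$ with $d=1/(20\sqrt n)$.

Fix such $x,\bar x$. Consider $z=1+s$ with $1/(4\sqrt n)\le|s|\le1/(2\sqrt n)$, taking $s>0$ if $|x|\le\sqrt n$ and $s<0$ otherwise. These values of $Z$ have probability at least $1/10$.

For each $u\in\{x,\bar x\}$, with probability at least $0.9$ we have $|\langle u,Y\rangle|\le5|u|$ and $|Y|^2\le20n$. On that event, the log acceptance ratio from $u$ is

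$$\begin{aligned}&(n-1)\log z-\Big(s+\frac{s^2}2\Big)|u|^2+sz\langle u,Y\rangle-\frac{s^2}2|Y|^2\\&\qquad\ge s(n-|u|^2)-\frac{s^2}2|u|^2-8|s||u|-4 .\end{aligned}$$

If $|u|\le2\sqrt n$, this is at least $-C$ by the choice of sign. Otherwise $s<0$, and it is at least $|s|(|u|^2/2-8|u|)-4\ge-20$.

Given $z$, the two proposals are Gaussian with covariance $s^2I$ and means $zx$ and $z\bar x$. Their total variation distance is at most $zd/(2|s|)\le0.15$. They therefore share mass at least $1/2$ on which both acceptance probabilities exceed $e^{-C}$. Integrating over $z$ gives $\kappa\ge c$. ∎

So, as measured by $\tau$ and in this range of $a$, no target is easier than the Gaussian by more than a constant factor. This is a precise form of the expectation of Huijser et al. (2015).

The third example shows that the leading term in Theorem 3 is exact.

**Proposition 6 (a target with many scales).** *Fix $n$ and $1<a\le2$. Let $\pi_W(x)\propto\min(1,|x|^{-n})$ on $|x|\le e^W$. Then*

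$$\liminf_{W\to\infty}\mathbb E\,p\ge\frac1{1+\sqrt a}.$$

*Proof.* The law of $W^{-1}\log|X|$ tends to the uniform law on $[0,1]$. Hence the event $\{|X|\ge W,\ |Y|\le|X|/W\}$ has probability tending to $1/2$.

Fix $z\in[1/a,1)$. On this event $|\widetilde X|/|X|=z+O(1/W)$, so the acceptance ratio tends uniformly to $z^{n-1}z^{-n}>1$. By (1), $\mathbb Ep=2\,\mathbb E[p;Z<1]$. Fatou's lemma now gives $\liminf\mathbb Ep\ge\mathbb P(Z<1)=1/(1+\sqrt a)$. ∎

For $a=2$, the supremum of the acceptance rate over all targets is therefore $\sqrt2-1+O(n^{-1/2})$. The limit lies inside the recommended range, yet Theorem 2 applies to these targets too. A proof of Theorem 2 cannot rely on most proposals being rejected.

## 6 Theoretical causes of the slow behaviour

Put $N=n+1$ and represent $x\in\mathbb R^n$ by the ray through $(1,x)\in\mathbb R^N$. After a linear change of coordinates, the rays of two independent walkers are nearly orthogonal on average. This gives Theorem 1. We then place a point on each ray so that the stretch move becomes a shear inside a set of volume 1. A rearrangement inequality shows that only shears of order $n^{-1/2}$ are likely to be accepted, which leads to Theorems 2 and 3.

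### 6.1 The AIES in homogeneous coordinates

The following normalisation is the radial isotropic position of Tyler (1987) and Forster (2002). We include the short proof.

**Lemma 7.** *There is an invertible $N\times N$ matrix $T$ such that $e(x)=T(1,x)/|T(1,x)|$ satisfies*

$$\mathbb E\,e(X)e(X)^{\top}=I/N.\tag{3}$$

*Proof.* Let $v=(1,X)/|(1,X)|$. Since $X$ has a density, $v$ lies in any given hyperplane through the origin with probability zero. By compactness there is $\beta\in(0,1)$ with $\mathbb P(|\langle u,v\rangle|<\beta)\le1/(2N)$ for all unit vectors $u$.

Suppose $\det T=1$, and let $u$ be a top right singular vector of $T$. Then $|Tv|\ge\|T\||\langle u,v\rangle|$ and $|Tv|\ge\|T\|^{-n}$. Hence

$$\mathbb E\log|Tv|\ge\log\beta+\tfrac12\log\|T\|.$$

The left side therefore attains a minimum over $\det T=1$. Differentiating along $\exp(tB)T$ at a minimiser gives $\mathbb E\langle e,Be\rangle=0$ for every traceless symmetric $B$, which is (3). ∎

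*Proof of Theorem 1.* Take $f(x)=e(x)e(x)^\top$, with the Frobenius norm. By (3), $\operatorname{Var}f=1-1/N=n/N$.

Let $V$ be the span of $e(Y_1),\dots,e(Y_m)$, which almost surely has dimension $m$. For $e(x)\notin V$, let $\ell(x)$ be the line spanned by the component of $e(x)$ orthogonal to $V$. Given the partners, both $X$ and $X'$ have law $\pi$, so $\ell(X)$ and $\ell(X')$ are almost surely defined. They are equal because $e(X')\in V+\mathbb Re(X)$.

Write $Q_V$ and $Q_\ell$ for orthogonal projections, and set

$$M(x)=\Big(1-\frac mN\Big)Q_{\ell(x)}+\frac1NQ_V,\qquad r=f-M .$$

Since $M(X')=M(X)$,

$$\mathcal E(f)=\mathbb E|r(X)|^2-\mathbb E\langle r(X),r(X')\rangle .$$

This is at most $2\,\mathbb E|r(X)|^2$ in general, and at most $\mathbb E|r(X)|^2$ for a positive move.

By (3), $\mathbb E|Q_Ve(X)|^2=m/N$, and so $\mathbb E|Q_{\ell(X)}e(X)|^2=1-m/N$. It follows that

$$\mathbb E\langle f,M\rangle=\mathbb E|M|^2=(1-m/N)^2+m/N^2.$$

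Therefore

$$\mathbb E|r(X)|^2=1-\Big(1-\frac mN\Big)^2-\frac m{N^2}=\frac{m(2n+1-m)}{N^2}=\frac{\operatorname{Var}f}{\tau_{n,m}},\tag{4}$$

which proves both bounds. ∎

### 6.2 The Gibbs move for a Cauchy target

*Proof of Proposition 4.* Here $T=I$ and $e(X)$ is uniform on a hemisphere. We identify functions of $x$ with even functions on the unit sphere of $\mathbb R^N$. The subspace $V$ is uniformly distributed, and $P_y$ is conditional expectation given $\ell$.

The operator $\mathbb EP_Y$ commutes with orthogonal maps. It therefore acts as a scalar $\lambda_d$ on the space $H_d$ of spherical harmonics of degree $d$, and $1/\tau=1-\sup_{d=2,4,\dots}\lambda_d$. Put $k=N-m$, so that $2\le k\le n$.

By symmetry $\mathbb E[ee^\top\mid V,\ell]=M$, so $\mathcal E(ee^\top)$ equals the quantity in (4). The entries of $ee^\top-I/N$ lie in $H_2$. Hence

$$\lambda_2=1-\frac1{\tau_{n,m}}=\frac{k(k-1)}{n(n+1)} .$$

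Now let $d\ge4$ be even. Functions of $\ell$ are invariant under the group $O(V)$ of orthogonal maps fixing $V^\perp$ pointwise. So $P_y$ is dominated by the projection onto $O(V)$-invariant functions. Taking traces over $H_d$ shows that $\lambda_d\dim H_d$ is at most the dimension of the invariant subspace of $H_d$.

The invariant homogeneous polynomials of degree $d$ have a basis consisting of $|Q_Vu|^{2i}$ times monomials of degree $d-2i$ on $V^\perp$. Subtracting the count for degree $d-2$ leaves $\binom{d+k-1}d$ invariant harmonics. Also

$$\dim H_d=\binom{d+n-1}d\frac{2d+n-1}{d+n-1}.$$

Therefore

$$\lambda_d\le\frac{d+n-1}{2d+n-1}\prod_{i=0}^{d-1}\frac{k+i}{n+i}\le\frac{k(k+1)(k+2)(k+3)}{n(n+1)(n+2)(n+7)},$$

because the middle expression decreases in $d$. The right side is at most $\lambda_2$ if

$$(k+1)(k+2)(k+3)\le(k-1)(n+2)(n+7).$$

For $n\ge5$ this holds at $k=2$ and at $k=n$, and hence in between by convexity. ∎

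### 6.3 The stretch move as a shear

From now on, consider the stretch move with $1<a\le2$. Put $G=1/(a-1)\ge1$, so that $\varepsilon=Gn^{-3/2}$. Define

$$\omega(x)=\{N\pi(x)\}^{1/N},\qquad K=\{t(1,x):0<t<\omega(x)\}\subset\mathbb R^N.$$

This is the ratio-of-uniforms region (Kinderman & Monahan 1977; Wakefield, Gelfand & Smith 1991). The volume element is $t^n\,dt\,dx$, so $K$ has volume 1. If $R=R_0(1,x)$ is uniform on $K$, then $x$ has law $\pi$, and $U(R)=\{R_0/\omega(x)\}^N$ is an independent uniform variable on $(0,1)$.

Consider triples $(R,S,\eta)$ with $\eta\in\mathbb R$ such that the three points

$$R=R_0(1,x),\qquad S=S_0(1,y),\qquad R'=R+\eta S=R'_0(1,x')$$

all lie in $K$. On these triples define the measure

$$d\nu=\frac{zg(z)\,S_0}{\min(R_0,R_0')}\,dR\,dS\,d\eta,\qquad z=\frac{\max(R_0,R_0')}{\min(R_0,R_0')} .$$

**Lemma 8.** *The measure $\nu$ has the following properties.*

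1. *It is invariant under $(R,S,\eta)\mapsto(R',S,-\eta)$.*
2. *For $F\ge0$, we have $\mathbb E[p\,F(X,\widetilde X,Y)]\le\int F(x,x',y)\,d\nu$.*
3. *Its $(R,S)$-marginal is at most 3 times Lebesgue measure on $K\times K$.*
4. *It is concentrated on $\frac12\le R_0'/R_0\le2$, and its density is at most $\min\{2GS_0/R_0,\ 1/|\eta|\}$.*

*Proof.* The map in part 1 preserves both volume and the density.

For part 2, take $R,S$ independent and uniform on $K$. Given $Z=z>1$, set $\eta=(1/z-1)R_0/S_0<0$. Then $R'=(R_0/z)(1,\tilde x)$, so

$$\mathbb P(R'\in K\mid x,y,z)=\min\{1,z^{n+1}\pi(\tilde x)/\pi(x)\}\ge p .$$

Moreover $g(z)\,dz=zg(z)(S_0/R'_0)\,|d\eta|$. Thus the contribution of $Z>1$ is at most the integral over $\eta<0$. By (1) and part 1, the contribution of $Z<1$ is at most the integral over $\eta>0$.

For part 3, fix $R$ and $S$. The same substitution bounds the integral over $\eta<0$ by 1. For $\eta>0$ we have $z=1+\eta S_0/R_0$, and the integral is at most $\int_1^azg(z)\,dz\le2$.

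Part 4 follows from $z\le a\le2$, the bound $zg(z)\le G$, and the identity $|\eta|S_0/\min(R_0,R_0')=z-1\le1/G$. ∎

The next lemma uses nothing about $K$ except its volume. A similar comparison with balls appears in Szarek & Voiculescu (1996).

**Lemma 9.** *If $\varphi,\psi:\mathbb R^N\to[0,1]$ vanish outside $K$, then for every $\eta\ne0$,*

$$\iint\min\{\varphi(R),\varphi(R+\eta S)\}\,\psi(S)\,dR\,dS\le e^{-N\eta^2/32}\int\varphi\int\psi+2^{-N}.$$

*Proof.* By integrating over level sets, it suffices to take $\varphi=1_A$ and $\psi=1_B$.

The Riesz rearrangement inequality (Lieb & Loss 2001, Theorem 3.7) states that $\iint1_{A_1}(u)1_{A_2}(u-v)1_{A_3}(v)\,du\,dv$ does not decrease when each $A_i$ is replaced by the centred ball of the same volume. Applying it to $A,\eta B,A$, we may assume that $A$ and $B$ are centred balls. Their radii are at most the radius $r$ of the ball of volume 1.

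The region $|S|<r/2$ contributes at most $2^{-N}$. If $A$ has radius $r_A$, then $A\cap(A-\eta S)$ lies in a ball of radius $(r_A^2-\eta^2|S|^2/4)_+^{1/2}$. For $|S|\ge r/2$, its volume is at most $|A|(1-\eta^2/16)_+^{N/2}\le|A|e^{-N\eta^2/32}$. ∎

Assume for now that $n\ge n_0$, a sufficiently large universal constant. Put $\delta=(\log n)/\sqrt n$. Call a triple *regular* if $|\eta|\le\delta$ and $U(R),U(R')\ge n^{-10}$. On regular triples,

$$1\le\omega(x)/R_0\le1+\delta^2,\qquad 1\le\omega(x')/R_0'\le1+\delta^2 .\tag{5}$$

We also have

$$\nu(\text{not regular})\le Cn^{-10}.\tag{6}$$

To see this, use Lemma 8 on each of the three possible failures.

- By parts 1 and 3, the conditions on $U$ fail on mass at most $6n^{-10}$.
- By part 4 and Lemma 9, the range $\delta<|\eta|\le2$ has mass at most $4\delta^{-1}(e^{-(\log n)^2/32}+2^{-N})$.
- For fixed $R$ and $\eta$, the set $\{S:R+\eta S\in K\}$ has volume $|\eta|^{-N}$. By part 4, the range $|\eta|>2$ has mass at most $2\int_2^\infty\eta^{-N-1}d\eta$.

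*Proof of Theorem 3.* For $n<n_0$ the bounds hold by enlarging $C$. Otherwise, consider a regular triple with $\pi(y)\le\pi(x)$. It has $S_0\le\omega(y)\le\omega(x)\le2R_0$, so the density of $\nu$ there is at most $4G$. Lemmas 8 and 9 and (6) give

$$\mathbb E[p;\pi(Y)\le\pi(X)]\le4G\int_{-\delta}^{\delta}\big(e^{-N\eta^2/32}+2^{-N}\big)d\eta+Cn^{-10}\le\frac{CG}{\sqrt n}.$$

Since $\mathbb P(\pi(Y)>\pi(X))\le1/2$, it follows that

$$\mathbb Ep=2\,\mathbb E[p;Z<1]\le\mathbb P(Z<1)+CG/\sqrt n.\qquad∎$$

### 6.4 A slowly changing function of one walker

We construct two functions. The function $f$ changes slowly unless the partner is exceptional. The function $h$ equals 1 at exceptional partners, and itself changes slowly under all other moves.

**Proposition 10.** *Let $n\ge n_0$ and $n^{-3/2}\le q\le1/48$. There are functions $h:\mathbb R^n\to[0,1]$ and $f:\mathbb R^n\to[-1,1]$ such that*

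$$\mathbb Eh^2\le3q,\qquad\mathcal E^\circ(h)\le C\varepsilon q,\qquad\operatorname{Var}f\ge q/12,\qquad\mathcal E^\circ(f)\le C\varepsilon\operatorname{Var}f,$$

*where $\mathcal E^\circ(F)=\frac12\mathbb E[\,p\,|F(\widetilde X)-F(X)|^2;\ h(Y)<1]$.*

*Proof.* Put $\rho(x)=\omega(x)|T(1,x)|$. Multiplying $T$ by a positive scalar does not change $e$, so we may arrange that

$$\mathbb P(\rho>1)\le q\le\mathbb P(\rho\ge1).$$

Let $w(t)=\min(t/\omega_*,1)$, where $\omega_*>0$ is chosen by continuity so that $\mathbb E\,w(\omega(X))^3=2q$. Define

$$h_1=w(\omega)^{3/2},\qquad h_2=\min\{(\rho-1)_+,1\},\qquad h=\max(h_1,h_2).$$

Then $\mathbb Eh^2\le3q$.

Call a triple *good* if it is regular and $h(y)<1$. This condition is symmetric in $R$ and $R'$. It implies $S_0<\omega_*$ and $|TS|<2$. By Lemma 8 and (6), every $F$ with $|F|\le1$ satisfies

$$\mathcal E^\circ(F)\le\int_{\rm good}|F(x')-F(x)|^2\,d\nu+Cn^{-10}.\tag{7}$$

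The last term is at most $C\varepsilon q$, because $\varepsilon q\ge n^{-3}$.

**Step 1: weighted directions change slowly.** Put $\hat e(x)=\min\{\rho(x),1\}\,e(x)$. We claim that

$$\mathcal E^\circ(h_1)\le C\varepsilon q,\qquad\mathcal E^\circ(h_1\hat e)\le C\varepsilon q .\tag{8}$$

Let $\theta$ be either the constant 1 or the map $u\mapsto u/\max(|u|,1)$ on $\mathbb R^N$. In both cases $\theta$ is 1-Lipschitz, $|\theta|\le1$, and $|\theta(\lambda u)-\theta(u)|\le\lambda-1$ for $\lambda\ge1$. Put

$$\phi(R)=w(R_0)^{3/2}\,\theta(TR).$$

The two functions in (8) are $F(x)=\phi(\omega(x)(1,x))$ for these two choices of $\theta$.

By (5), on regular triples $|F(x)-\phi(R)|\le C\delta^2h_1(x)$, and likewise for $R'$. By parts 1 and 3 of Lemma 8, these errors contribute at most $C\delta^4q\le C\varepsilon q$ to (7). It remains to integrate $|\phi(R')-\phi(R)|^2$.

On a good triple write $u=w(R_0)$, $u'=w(R_0')$ and $v=w(S_0)=S_0/\omega_*$. Then

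$$\tfrac12\le u'/u\le2,\qquad|u'-u|\le|\eta|v,\qquad|\theta(TR')-\theta(TR)|\le2|\eta| .$$

Hence $|\phi(R')-\phi(R)|^2\le C\eta^2(u^3+uv^2)$. The density of $\nu$ is at most $2GS_0/R_0\le2Gv/u$. The product of these two bounds is at most

$$CG\eta^2(u^2v+v^3)\le CG\eta^2\{\min(u,u')^3+v^3\}.$$

The exponent $3/2$ in $\phi$ was chosen so that no negative power of $u$ remains here.

Let $\varphi(R)=w(R_0)^3$ on $K$ and $\varphi=0$ elsewhere, so that $\int\varphi\le2q$. Applying Lemma 9 to the pairs $(\varphi,1_K)$ and $(1_K,\varphi)$ gives

$$\int_{\rm good}|\phi(R')-\phi(R)|^2d\nu\le CG\int_{-\delta}^\delta\eta^2\big(qe^{-N\eta^2/32}+2^{-N}\big)d\eta\le CGqn^{-3/2}.$$

This proves (8).

**Step 2: functions of $\rho$ change slowly.** Let $\zeta:[0,\infty)\to[0,1]$ be $(C\log n)$-Lipschitz, and constant on each of $[0,\frac12]$ and $[2,\infty)$. Suppose $\zeta(\rho)$ is constant outside a set $B$ of probability $b$. We claim that

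$$\mathcal E^\circ(\zeta(\rho))\le C\varepsilon\max(b,q).\tag{9}$$

Consider a good triple on which $\zeta(\rho)$ changes. At least one of $x,x'$ lies in $B$, and by symmetry we may assume $x\in B$ at the cost of a factor 2. At least one of $\rho(x),\rho(x')$ exceeds $1/2$, and at least one is below 2. By (5) and $|TR'-TR|\le2\delta$, both $|TR|$ and $|TR'|$ lie in $[1/3,3]$. The identity

$$|TR'|^2-|TR|^2=2\eta|TR||TS|\langle e(x),e(y)\rangle+\eta^2|TS|^2$$

and (5) now give

$$|\rho(x')-\rho(x)|\le C\delta|\langle e(x),e(y)\rangle|+C\delta^2 .$$

By (3), $\mathbb E\langle e(x),e(Y)\rangle^2=1/N$ for every $x$. Part 3 of Lemma 8 therefore bounds the integral in (7) by

$$Cb(\log n)^2(\delta^2/N+\delta^4)\le Cb(\log n)^6n^{-2}\le C\varepsilon b .$$

This proves (9).

Apply (9) to $h_2$ with $B=\{\rho>1\}$. Since $|\Delta h|^2\le|\Delta h_1|^2+|\Delta h_2|^2$, we obtain $\mathcal E^\circ(h)\le C\varepsilon q$. The choice of $f$ depends on whether $\rho$ is spread out.

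**Step 3: the case $\mathbb P(\rho<\frac12)\ge q$.** Let $J=\lceil2\log_2(1/q)\rceil\le C\log n$. For $0\le i\le J$, put

$$r_i=\frac12+\frac i{2J},\qquad F_i=\mathbb P(\rho<r_i)\in[q,1-q].$$

The odds $F_i/(1-F_i)$ lie in $[q,1/q]$, so they cannot more than double at each of the $J$ steps. Hence some $i<J$ satisfies

$$F_{i+1}(1-F_i)\le2F_i(1-F_{i+1}).$$

Let $f=\zeta(\rho)$, where $\zeta$ equals 0 below $r_i$, equals 1 above $r_{i+1}$, and is linear in between. Then

$$\operatorname{Var}f\ge\mathbb P(f=0)\mathbb P(f=1)\ge F_i(1-F_{i+1})\ge\tfrac12F_{i+1}(1-F_i).$$

The function $f$ is constant outside $\{\rho<r_{i+1}\}$, and also constant outside $\{\rho\ge r_i\}$. These sets have probabilities $F_{i+1}$ and $1-F_i$, whose sum is at least 1. Let $B$ be the less likely one and $b\ge q$ its probability. Then $\operatorname{Var}f\ge b/4$, and (9) gives $\mathcal E^\circ(f)\le C\varepsilon\operatorname{Var}f$.

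**Step 4: the case $\mathbb P(\rho<\frac12)<q$.** Let $\xi$ be a standard Gaussian vector in $\mathbb R^N$, and put $f_\xi=h_1\sin\langle\xi,\hat e\rangle$. For any two points $x,x'$,

$$\mathbb E_\xi|\Delta f_\xi|^2\le2|\Delta h_1|^2+2h_1(x)^2|\Delta\hat e|^2,\qquad h_1(x)|\Delta\hat e|\le|\Delta(h_1\hat e)|+|\Delta h_1| .$$

So (8) gives $\mathbb E_\xi\,\mathcal E^\circ(f_\xi)\le C_1\varepsilon q$ for a universal constant $C_1$.

For the variance we use

$$\mathbb E_\xi\sin\langle\xi,s\rangle\sin\langle\xi,t\rangle=e^{-(|s|^2+|t|^2)/2}\sinh\langle s,t\rangle .$$

This exceeds $0.19$ when $s=t$ and $|s|\ge1/2$. In the present case $\mathbb E[h_1^2;\rho\ge\frac12]\ge q$, so $\mathbb E_\xi\mathbb Ef_\xi^2\ge0.19q$. The same formula, the Cauchy–Schwarz inequality and (3) give

$$\mathbb E_\xi(\mathbb Ef_\xi)^2\le2\,\mathbb E\big[h_1(X)h_1(Y)|\langle e(X),e(Y)\rangle|\big]\le4q/\sqrt N .$$

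Thus $\mathbb E_\xi\operatorname{Var}f_\xi\ge q/6$ for $n\ge n_0$. Some $\xi$ therefore satisfies

$$\operatorname{Var}f_\xi-\frac{\mathcal E^\circ(f_\xi)}{12C_1\varepsilon}\ge\frac q{12},$$

and $f=f_\xi$ has both required properties. ∎

### 6.5 The AIES with any number of walkers

*Proof of Theorem 2(a).* For $n\ge n_0$, apply Proposition 10 with $q=n^{-3/2}$. For each fixed partner, the Dirichlet form of $f$ is at most $2\operatorname{Var}f$. Since $\mathbb P(h(Y)=1)\le3q$,

$$\mathcal E(f)\le\mathcal E^\circ(f)+6q\operatorname{Var}f\le C\varepsilon\operatorname{Var}f .$$

For $n<n_0$, take any mean-zero $f$ with values $\pm1$. Then $\mathcal E(f)\le2\operatorname{Var}f$, which suffices because $\varepsilon\ge n_0^{-3/2}$. ∎

*Proof of Theorem 2(b).* If $n<n_0$ or $24L\ge n^{3/2}$, take $f$ from part (a). Otherwise take $f$ and $h$ from Proposition 10 with $q=1/(24L)$. In both cases $L\operatorname{Var}f\ge c$. Put

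$$\Psi_0=(L\operatorname{Var}f)^{-1/2}\sum_{j=1}^L\{f(X^{(j)})-\mathbb Ef\}.$$

Then $\operatorname{Var}\Psi_0=1$ and $\mathbb E\Psi_0^4\le3+4/(L\operatorname{Var}f)\le C$. Let $\Psi$ be $\Psi_0$ clipped to $[-\kappa,\kappa]$. For a large universal $\kappa\ge1$ we have $\mathbb E(\Psi-\Psi_0)^2\le\mathbb E\Psi_0^4/\kappa^2\le1/4$, and so $\operatorname{Var}\Psi\ge1/4$.

In the first case, $\mathcal D(\Psi)\le\mathcal D(\Psi_0)=\mathcal E(f)/\operatorname{Var}f\le C\varepsilon$.

In the second case, we cut off ensembles that contain an exceptional walker. Define

$$\Gamma=\Big\{\sum_jh(X^{(j)})^2\Big\}^{1/2},\qquad\chi=\min\{1,(2-2\Gamma)_+\}.$$

If the partner in a move has $h=1$, then $\chi=0$ both before and after the move. In any other move, $|\Delta\chi|\le2|\Delta h|$ and $|\Delta(\chi\Psi)|\le2\kappa|\Delta h|+|\Delta\Psi_0|$. Hence

$$\mathcal D(\chi)+\mathcal D(\chi\Psi)\le CL\,\mathcal E^\circ(h)+C\,\mathcal E^\circ(f)/\operatorname{Var}f\le C\varepsilon .$$

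Since $\mathbb E\Gamma^2\le3Lq=1/8$, Markov's inequality gives $\mathbb P(\chi=1)\ge1/2$. Comparing two independent copies of $\chi$ then shows that $\operatorname{Var}\chi\ge\frac12\mathbb E(1-\chi)^2$. Therefore

$$\tfrac14\le\operatorname{Var}\Psi\le2\operatorname{Var}(\chi\Psi)+2\kappa^2\mathbb E(1-\chi)^2\le2\operatorname{Var}(\chi\Psi)+4\kappa^2\operatorname{Var}\chi .$$

So at least one of $\chi$ and $\chi\Psi$ has variance at least $c$.

In either case we have a symmetric function bounded by $\kappa$, with variance at least $c$ and Dirichlet form at most $C\varepsilon$. Subtract its mean and divide by $2\kappa$ to obtain $\Phi$.

Under the initial law $(1+\Phi)\Pi$, the mean of $\Phi(\mathbf X(t))$ equals the equilibrium autocovariance of $\Phi$ at lag $t$. By (2), this is at least $ce^{-C\varepsilon t}$. Since $|\Phi|\le1$ and $\Phi$ has mean zero under $\Pi$, the total variation distance is at least half of this. ∎

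## 7 Discussion

The caution advised by Huijser et al. (2015) is justified for every target density. At the default tuning the relaxation time is at least of order $n^{3/2}$, however many walkers are used. Changing $a$, or replacing the Metropolis step by any reversible update along the same line, leaves it at least $(n+1)/4$ for $n\ge2$. Within the class of Theorem 1, a relaxation time bounded in $n$ requires order $n$ partners per move.

The bounds on empirical means extend to the parallel algorithm when the two halves are redrawn uniformly at each iteration. The two orders of updating are then equally likely, so a full iteration is reversible. Given one half, the increments of $f$ in the other are independent and centred. Hence $\sum_jf(X^{(j)})$ has Dirichlet form at most $2L\mathcal E(f)$, and integrated autocorrelation time at least $\operatorname{Var}f/\mathcal E(f)-1$ iterations. We make no claim for a fixed update order, which is not reversible.

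The results have three further limitations. They concern the slowest statistics, and a particular statistic of interest may decorrelate faster. Propositions 4 and 5 establish sharpness for the many-walker relaxation time, and give no upper bound for a finite ensemble. Finally, the constants in Theorems 2 and 3 have not been optimised, so Theorem 1 is the result to use for a numerical bound in a given dimension.
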